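\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Randomized Routing for CS-WCP:\\
The Exact Partition Penalty of $G$ Traffic Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal sets that reweight $G$ traffic groups lose coverage when the density
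ratio varies inside a group. Confidence-set weighted conformal prediction
(CS-WCP) records this loss as a total-variation penalty. We ask how small the
penalty can be when an input may be routed to its group at random, with the
same number of counts and confidence intervals. We find the exact minimum for
every covariate shift. It is attained by stochastic rounding of the ratio to
$G$ nodes, and the resulting weight is the true ratio, clipped at both ends.
If the log-ratio has range $\Delta$, the worst case is exactly
$G^{-1}\tanh(\Delta/4G)$, whereas the best deterministic partition pays order
$\tanh(\Delta/4G)$. With no bound on the ratio, the two values are $1/G$ and
$1$. A gain remains when the shift is unknown. For any source law of bounded
$d$-dimensional features, one router learned from unlabeled source data has
penalty $O(G^{-2/d})$ against all smooth shifts at once. This rate is optimal.
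Deterministic partitions, and routers that ignore the source law, cannot
improve on $G^{-1/d}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The traffic sent to an LLM judge rarely splits into clean groups. Suppose that
prompts range continuously from easy to hard and that deployment favors the
hard ones. An operator can cut the range into three bins and reweight each bin
by its new share. Inside every bin, however, the harder prompts remain
underweighted. These errors add up, and larger samples do not remove them.

CS-WCP \citep{shihab2026} makes this loss explicit. It builds exact intervals
for the source and target masses of a $G$-cell partition $A$ and guarantees
coverage $1-\alpha-\delta_w-\tau_A-\kappa$. Here $\delta_w$ is the confidence
budget, $\kappa$ measures conditional shift, and $\tau_A$ is the distance
between the target and the group-reweighted source. More cells can lower
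$\tau_A$, but they leave fewer counts per cell and widen the ratio intervals.
What is the smallest penalty that $G$ groups allow?

The intervals need only binomial counts, and the counts stay binomial if each
input is assigned to a group at random. We call such an assignment a
\emph{router}. Adding noise might be expected to make a coarse grouping worse.
In fact, well-placed overlapping groups pass their errors to their neighbors,
where the errors cancel. A partition pays roughly the sum of $G$ local errors,
and the optimal router pays only one of them.

We prove four main results. Theorem~\ref{thm:exact} gives the exact minimum
penalty and an optimal router for every shift. Theorem~\ref{thm:worst}
evaluates its worst case in closed form. Theorem~\ref{thm:universal} learns one
router for all smooth shifts, with no regularity assumption on the source.
Theorem~\ref{thm:lower} shows that its rate is optimal and requires both
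randomization and adaptation to the source. All results are theoretical, and
none concerns the choice of score or the size of $\kappa$.

\section{Related Work}
\label{sec:related}

\subsection{Group weights in conformal prediction}

Weighted conformal prediction (WCP) is valid with the true density ratio
\citep{tibshirani2019}. With another normalized weight, it loses at most half
the $L_1$ distance to that ratio \citep{lei2021}. Group-weighted conformal
prediction sharpens the estimation term when given groups fully determine the
shift \citep{bhattacharyya2024}. CS-WCP allows imperfect groups but does not
optimize them. Soft memberships have been used for latent subpopulations
\citep{wang2025} and subgroup reliability \citep{zhong2026}, and randomization
for local coverage \citep{hore2025}. \citet{wang2026} clip a learned ratio to
stabilize it. In our setting, clipping is a consequence of optimality. We know
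of no earlier work that minimizes the group-reweighting penalty over randomized
assignments.

\subsection{Subclassification, quantization, and local averaging}

The bias left by $G$ strata is a classical subject
\citep{cochran1968,rosenbaum1984}. Later work lets $G$ grow with the sample
\citep{wangzhou2016} or learns multicalibrated partitions for importance
weights \citep{gopalan2022}. These strata are deterministic, so their
total-variation penalty obeys our lower bounds for partitions.

The closest mathematical work is the dual quantization of \citet{pages2012}.
They contrast two properties of a quantizer $R$ of a variable $W$: the centroid
condition $\E[W\mid R]=R$ and unbiasedness $\E[R\mid W]=W$. They obtain the
second by stochastic rounding and give up the first. Group ratios always
satisfy the first, and our penalty is the $L_1$ failure of the second.
Theorem~\ref{thm:exact} thus determines how nearly both can hold. Its use of
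equal local errors follows the leveling principle of segmented approximation
\citep{lawson1964}.

The second-order bias of ordinary kernel averaging involves the derivative of
the design density \citep{fan1992}. Mondrian forests reach second order by
averaging many partitions, under a positive Lipschitz density
\citep{mourtada2020}. Theorem~\ref{thm:universal} obtains second-order $L_1$
bias from $G$ nonnegative averages under every design. Its proof borrows the
combination of randomized rounding, minimax, and fixed-point arguments from
calibration \citep{kakade2008,foster2021}, and the change of variables of
\citet{minty1962}. Table~\ref{tab:scope} summarizes the comparison.

\begin{table}[t]
\centering\small
\begin{tabularx}{\textwidth}{XXll}
\toprule
Shift class & Grouping may depend on & Partition & Router\\
\midrule
Any density ratio & source and target & $1$ & $1/G$\\
Log-ratio range at most $\Delta$ & source and target &
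$\Theta(\tanh\frac{\Delta}{4G})$ & $\frac1G\tanh\frac{\Delta}{4G}$\\
Smooth in $d$ features & source only & $\Theta(G^{-1/d})$ &
$\Theta(G^{-2/d})$\\
Smooth in $d$ features & neither & $\Theta(G^{-1/d})$ & $\Theta(G^{-1/d})$\\
\bottomrule
\end{tabularx}
\caption{Worst-case penalty of the best grouping with $G$ groups. Entries
without $\Theta$ are exact. In the last two rows, constants depend on $d$ and
the smoothness bound, and a fixed grid attains the rate $G^{-1/d}$.}
\label{tab:scope}
\end{table}

\section{Setting and Assumptions}
\label{sec:setting}

The source law $P$ and target law $Q$ live on $\calX\times\calY$. Unmarked
expectations are under $P$. Fix a score $S$, a level $\alpha\in(0,1)$, and
source calibration records $(X_i,Y_i)_{i\le n}$. For a weight function
$v\geq0$, the WCP set $\Gamma_v(x)$ contains $y$ when
\begin{equation}
(1-\alpha)v(x)+\sum_{i=1}^n v(X_i)
\bigl(\ind\{S(X_i,Y_i)\geq S(x,y)\}-\alpha\bigr)>0.
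\label{eq:wcp}
\end{equation}
It equals $\calY$ if all $n+1$ weights vanish.

A \emph{router} is a measurable map $K$ from $\calX$ to the probability simplex
on $[G]$. It sends $x$ to a random group $A$ with
$\Prob\{A=g\mid X=x\}=K_g(x)$. A \emph{partition} is a router with
$\{0,1\}$-valued coordinates.

\begin{assumption}[Overlap and independent samples]
\label{ass:roles}
The ratio $w=dQ_X/dP_X$ exists. The design sample, the two unlabeled ratio
samples, the calibration sample, and the test point are independent, and each
sample is i.i.d. The score is fixed, and the router depends on no sample other
than the design sample.
\end{assumption}

Write $W=w(X)$. The group masses, group ratios, and pseudo-target are
\begin{equation}
p_g=\E K_g(X),\quad q_g=\E_QK_g(X),\quad r_g=\frac{q_g}{p_g},\quad
\frac{d\wt Q_X}{dP_X}=\wt w=\sum_g r_gK_g,
\end{equation}
with $r_g=0$ if $p_g=0$. Equivalently, $r_A=\E[W\mid A]$ and
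$\wt w(X)=\E[r_A\mid X]$. The two penalties are
\begin{equation}
\tau_K=\TV(Q_X,\wt Q_X)=\tfrac12\E|W-\wt w(X)|,\qquad
\kappa=\E_{Q_X}\TV(Q_{Y\mid X},P_{Y\mid X}).
\end{equation}
For a partition, $\tau_K$ is the penalty $\tau_A$ of \citet{shihab2026}. Let
$\eps_G$ be the infimum of $\tau_K$ over routers with $G$ groups, and let
$\tau_G^\star$ be the infimum over partitions.

\section{Optimal Randomized Routing}
\label{sec:method}

\subsection{CS-WCP with routed counts}

Route $m$ source and $m$ target inputs independently. Each group count is
binomial. Form the $2G$ Clopper--Pearson intervals $[\ell_g^P,u_g^P]$ and
$[\ell_g^Q,u_g^Q]$ with error $\delta_w/4G$ in each tail. As in CS-WCP, put
$L_g=\ell_g^Q/u_g^P$, $U_g=u_g^Q/\ell_g^P\in(0,\infty]$, and
$\mathcal W=\prod_g[L_g,U_g]$. Identify a finite vector $v$ with the weight
function $\sum_gv_gK_g$, and report
$\Gamma(x)=\bigcup_{v\in\mathcal W}\Gamma_v(x)$.

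Equation~\eqref{eq:wcp} is still linear in $v$. The coefficient of $v_g$ is its
left side evaluated at the weight function $K_g$. The endpoint rule of
\citet{shihab2026} therefore applies with fractional calibration counts.

\begin{proposition}[The penalty governs coverage]
\label{prop:coverage}
Let Assumption~\ref{ass:roles} hold, and condition on the router.
\begin{enumerate}
\item[(a)] $\Prob\{Y\in\Gamma(X)\}\geq1-\alpha-\delta_w-\tau_K-\kappa$ for a
target test point $(X,Y)$.
\item[(b)] Suppose that $w\leq B$ and that the source score has no atoms.
Intersect $\mathcal W$ with $[0,B]^G$, returning $\calY$ if the result is
empty. Then (a) still holds, and
\[
\Prob\{Y\in\Gamma(X)\}\leq1-\alpha+\delta_w+\tau_K+\kappa+\frac{B}{n+1}
+10\sqrt{\frac{BG\log(4G/\delta_w)}{m}}.
\]
\item[(c)] For every $P_X,Q_X,K$ and $\beta\in(0,\alpha)$, there are binary
labels with $\kappa=0$ and a score for which miscoverage tends to
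$\beta+\min(\beta,1-\beta)\tau_K$ as $n,m\to\infty$.
\end{enumerate}
\end{proposition}

Part (a) is the CS-WCP guarantee, and its proof carries over directly. Part (c)
shows that the penalty reflects a real loss. With unlimited data, the
worst-case undercoverage under covariate shift lies between
$\min(\alpha,1-\alpha)\tau_K$ and $\tau_K$.

\subsection{The exact minimum}

For an interval $(a,b)$ with at least one finite endpoint, define its
\emph{local error} by
\begin{equation}
j_{a,b}(t)=\Bigl(\frac1{t-a}+\frac1{b-t}\Bigr)^{-1}\ind\{a<t<b\},
\qquad J(a,b)=\E j_{a,b}(W),
\label{eq:J}
\end{equation}
where $1/\infty=0$. Thus $J(-\infty,b)=\E(b-W)_+$ and
$J(a,\infty)=\E(W-a)_+$. An empty interval has local error zero. If $W$ is
supported on $G$ points, then $\eps_G=\tau^\star_G=0$. The next theorem covers
every other shift.

\begin{theorem}[Optimal router]
\label{thm:exact}
Suppose that $W$ is not supported on $G$ points. There are unique nodes
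$0<c_1<\dots<c_G<\infty$ such that, with $c_0=-\infty$ and $c_{G+1}=\infty$,
\begin{equation}
J(c_0,c_1)=J(c_1,c_2)=\dots=J(c_G,c_{G+1}).
\label{eq:level}
\end{equation}
The common value is $\eps_G$. It is attained by the router that clips $w(x)$ to
$[c_1,c_G]$ and rounds the result without bias to the two adjacent nodes. For
this router,
\begin{equation}
r_g=c_g\quad\text{for all }g,\qquad \wt w=\min\{\max\{w,c_1\},c_G\}.
\label{eq:clip}
\end{equation}
\end{theorem}

So $G$ group ratios reproduce a continuously varying ratio with no error
between the two extreme nodes. One scalar bisection finds the nodes
(Appendix~\ref{app:algorithm}). Only the direction of the shift matters:
replacing $Q_X$ by a probability law $P_X+t(Q_X-P_X)$ multiplies every $\tau_K$
by $|t|$. If traffic mixes two known overlapping components, the same router is
therefore optimal for every target proportion.

\begin{proposition}[A factor of $G$ for every shift]
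\label{prop:factor}
For every $Q_X\ll P_X$,
\begin{equation}
\eps_{2G-1}\leq\frac{2\tau^\star_G}{G}
\qquad\text{and}\qquad
\eps_G\geq\frac{\tau^\star_G}{2G}.
\end{equation}
\end{proposition}

Up to constants and a doubling of the groups, randomization divides the best
partition penalty by $G$ and never by more. In the worst case, the doubling is
unnecessary and the constant can be computed.

\begin{theorem}[Exact worst case]
\label{thm:worst}
For $0<\Delta\leq\infty$, take suprema over all pairs $Q_X\ll P_X$ with
$\log(\operatorname{ess\,sup}w/\operatorname{ess\,inf}w)\leq\Delta$. Then
\begin{equation}
\sup\eps_G=\frac1G\tanh\frac{\Delta}{4G},\qquad
\frac18\tanh\frac{\Delta}{4G}\leq\sup\tau^\star_G\leq\tanh\frac{\Delta}{4G}.
\end{equation}
For $\Delta=\infty$, $\sup\eps_G=1/G$ and $\sup\tau_G^\star=1$. In addition,
$0\leq a\leq w\leq b$ implies $\eps_G\leq(b-a)/4G^2$. When $a+b=2$, some pair
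attains this bound.
\end{theorem}

The case $G=1$ is the known sharp bound on total variation in terms of
Hilbert's projective metric \citep{cohen2023}. The bound $1/G$ needs no
condition on the tails of $w$ or on the dimension of $\calX$.

\subsection{Routing before the shift is known}

In deployment the groups are often fixed before the shift occurs. Let
$\phi:\calX\to\Ball$ be a fixed feature map into the closed Euclidean unit ball
of $\mathbb R^d$, and put $Z=\phi(X)$. For a router $K$, let
$\mu_g=\E[Z\mid A=g]$, and define its \emph{drift} by
\begin{equation}
D(K)=\E\Bigl\|Z-\sum_gK_g(X)\mu_g\Bigr\|.
\end{equation}
The drift does not involve $Q$. For differentiable $\psi:\Ball\to\mathbb R$,
put $\|\psi\|_*=\sup\|\nabla\psi\|+\operatorname{Lip}(\nabla\psi)$. Let
$\rho_G$ be the smallest radius at which $G$ balls centered in $\Ball$ cover
$\Ball$. The usual volume bound gives $\rho_G\leq3G^{-1/d}$.

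\begin{theorem}[One router for all smooth shifts]
\label{thm:universal}
Let $P_X$ be arbitrary.
\begin{enumerate}
\item[(a)] For every router, target, and function $\psi$ with
$\|\psi\|_*<\infty$,
\[
\tau_K\leq\tfrac12\|\psi\|_*D(K)+\E|W-\psi(Z)|.
\]
\item[(b)] $\inf_KD(K)\leq\rho_G^2$.
\item[(c)] From $N$ unlabeled source inputs one can construct a router such
that, with probability at least $1-\delta$,
\[
D(K)\leq2\rho_G^2+\frac{72\,Gd\log(24GN^3)+32\log(1/\delta)}{N}.
\]
\end{enumerate}
\end{theorem}

The source may have atoms, gaps, or fractal support. For $d=1$ we have
$\rho_G=1/G$, and Theorem~\ref{thm:worst} with $w=1+\phi$ shows that the
constant in (b) is exact. The theorem also covers arbitrary changes in the
proportions of $d+1$ known overlapping components, because the ratio is then
affine in $d$ source posterior probabilities.

For an end-to-end statement, suppose that $w=\psi\circ\phi$ with
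$\|\psi\|_*\leq M$ and that the source score has no atoms. Take $B=1+2M$,
$N=m$, $\delta=\delta_w=1/m$, and $G=\lceil(m/\log m)^{d/(d+4)}\rceil$.
Proposition~\ref{prop:coverage} and Theorem~\ref{thm:universal} give
\begin{equation}
\bigl|\Prob\{Y\in\Gamma(X)\}-(1-\alpha)\bigr|
\leq\kappa+C_{d,M}\Bigl\{\Bigl(\frac{\log m}{m}\Bigr)^{2/(d+4)}+\frac1n\Bigr\}
\label{eq:rate}
\end{equation}
uniformly over source laws. With a partition, the same calculation gives the
smaller exponent $1/(d+2)$.

For the converse, let $\calX=\Ball$ and let $\phi$ be the identity. Write
$T(K,P)$ for the supremum of $\tau_K$ over the affine shifts
$w(z)=1+\frac12\langle\theta,z-\E Z\rangle$ with $\|\theta\|=1$. Let $P_0$ be
uniform on $\Ball$, and let $v_d$ be the volume of $\Ball$.

\begin{theorem}[Randomization and adaptation are both necessary]
\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Every router has $T(K,P_0)\geq G^{-2/d}/(4d+8)$. Every partition has
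$T(K,P_0)\geq G^{-1/d}/(4d+4)$.
\item[(b)] Every fixed router satisfies
\[
\sup_{P:\ 1/3\leq dP/dP_0\leq3}T(K,P)\geq
\frac1{768\pi}\Bigl(\frac{v_d^2}{2G}\Bigr)^{1/d}.
\]
\end{enumerate}
\end{theorem}

Part (b) applies, for example, to stochastic rounding on a fixed grid.
Softening the cell boundaries is not enough. The overlaps must be balanced
against the source law, which is the purpose of the design sample.

\section{A Closed-Form Example}
\label{sec:example}

Let prompt difficulty be uniform on $[0,1]$ in the source and have density $2x$
in the target. Then $W$ is uniform on $[0,2]$. Its mean distance to any $G$
points is at least $1/2G$, so equal bins are optimal and $\tau_G^\star=1/4G$.
An inner interval of length $s$ has local error $s^2/12$. An outer interval
that meets $[0,2]$ in length $s$ has local error $s^2/4$. The lengths sum to
two, so Equation~\eqref{eq:level} gives
\begin{equation}
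\eps_G=\bigl(2+\sqrt3\,(G-1)\bigr)^{-2}.
\end{equation}
Three routed groups beat every partition into seven cells, and five beat every
partition into nineteen (Table~\ref{tab:example}).

\begin{table}[t]
\centering\small
\begin{tabular}{lccccc}
\toprule
Groups $G$ & $1$ & $2$ & $3$ & $5$ & $10$\\
\midrule
Best partition & $0.250$ & $0.125$ & $0.083$ & $0.050$ & $0.025$\\
Best router & $0.250$ & $0.072$ & $0.033$ & $0.013$ & $0.003$\\
\bottomrule
\end{tabular}
\caption{Minimum penalties under a linear difficulty shift, rounded from the
exact formulas.}
\label{tab:example}
\end{table}

\section*{Limitations}

Theorem~\ref{thm:exact} uses the source law and the direction of the shift.
Theorem~\ref{thm:universal}(c) needs neither, but its constants are too large
for small design samples. Its router is defined by a fixed point in $Gd$
variables, for which we prove no polynomial running time. Exact optimality
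refers to the penalty. At a fixed level $\alpha$, it determines the optimal
undercoverage only up to the factor in Proposition~\ref{prop:coverage}(c), and
it does not imply minimal set size. We do not claim that
Equation~\eqref{eq:rate} improves on ratio estimators that are not based on
group counts. No experiments were run.

\section*{Ethical Considerations}

Routed groups are a device for estimating weights and need not correspond to
meaningful populations. The guarantees are marginal, so coverage for a
particular set of users must be checked separately.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:coverage}}

\begin{proof}
Let $\wt Q=\wt Q_X\otimes P_{Y\mid X}$. Passing through
$Q_X\otimes P_{Y\mid X}$ gives $\TV(Q,\wt Q)\leq\tau_K+\kappa$. All $2G$
intervals contain their masses with probability at least $1-\delta_w$, and then
$r\in\mathcal W$. In (b), also $r\in[0,B]^G$. For (a) and (b), we may therefore
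fix such intervals and draw the test point from $\wt Q$, at a total cost of
$\delta_w+\tau_K+\kappa$.

Give the test point index $n+1$. Write $S_i=S(X_i,Y_i)$, $\wt w_i=\wt w(X_i)$,
$\Sigma=\sum_i\wt w_i$, and $T_k=\sum_i\wt w_i\ind\{S_i\geq S_k\}$. If $I$ is
an interval that depends symmetrically on the $n+1$ records, a change of
measure and symmetry give
\begin{equation}
\Prob_{P^n\times\wt Q}\{T_{n+1}\in I\}
=\frac1{n+1}\E_{P^{n+1}}\sum_k\wt w_k\ind\{T_k\in I\}.
\label{eq:rank}
\end{equation}
Also $\E_{P^{n+1}}\Sigma=n+1$.

(a) Miscoverage implies $T_{n+1}\leq\alpha\Sigma$. The indices with
$T_k\leq\alpha\Sigma$ have total weight at most $\alpha\Sigma$, as is seen from
the one with the smallest score. Apply Equation~\eqref{eq:rank}.

(b) Put $\Lambda=\log(4G/\delta_w)$ and $\gamma=\sqrt{BG\Lambda/m}$. We may
assume $\gamma\leq1/8$, since the claim is otherwise trivial. By the Chernoff
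bound, a point $p'$ in a Clopper--Pearson interval with empirical frequency
$\hat p$ satisfies
$(\sqrt{p'}-\sqrt{\hat p})^2\leq\operatorname{kl}(\hat p\,\|\,p')\leq\Lambda/m$.
Square roots of two points in one interval thus differ by at most
$\zeta=2\sqrt{\Lambda/m}$.

For every admissible $v_g$, there are $p',q'$ in the two intervals of group $g$
with $q'=v_gp'$. Since $v_g\leq B$ and $B\geq1$,
\[
|\sqrt{v_gp_g}-\sqrt{q_g}|\leq2\sqrt B\zeta,\qquad
p_g|v_g-r_g|\leq4\sqrt{Bq_g}\,\zeta+4B\zeta^2.
\]
Let $\omega_g$ be the largest admissible value of $|v_g-r_g|$, and let
$\omega=\sum_g\omega_gK_g$. Summing over groups gives
$\E\omega(X)\leq8\gamma+16\gamma^2\leq10\gamma$.

Coverage implies that the left side of Equation~\eqref{eq:wcp} is nonnegative
for some admissible $v$. Hence
$T_{n+1}\geq t:=\alpha\Sigma-\sum_{i\le n+1}\omega(X_i)$. The scores are
distinct, so the indices with $T_k\geq t$ have total weight at most
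$\Sigma-t+B$, as is seen from the one with the largest score.
Equation~\eqref{eq:rank} bounds coverage by $1-\alpha+10\gamma+B/(n+1)$.

(c) Let $E=\{w>\wt w\}$, so that $Q_X(E)-\wt Q_X(E)=\tau_K$. Under both laws,
let $Y=1$ with conditional probability
\[
f=\beta+\min(\beta,1-\beta)\bigl(\ind_E-\wt Q_X(E)\bigr)\in[0,1].
\]
Take $S(x,y)=y$. The label $0$ is always included. Groups with $p_g=0$ almost
surely contribute nothing, and for all other groups $L_g,U_g\to r_g$ in
probability. Uniformly over $v\in\mathcal W$, the total weight divided by $n$
therefore tends to one. For $y=1$, the left side of Equation~\eqref{eq:wcp}
divided by $n$ tends to $\E_{\wt Q}f-\alpha=\beta-\alpha<0$. So the label $1$
is excluded with probability tending to one, and miscoverage tends to
$\E_Qf=\beta+\min(\beta,1-\beta)\tau_K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
\emph{Existence.} We use the lemma of \citet{kkm1929}: closed subsets
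$F_0,\dots,F_G$ of the probability simplex in $\mathbb R^{G+1}$ have a common
point if every $x$ in the simplex lies in some $F_g$ with $x_g>0$.

For such an $x$, put $s_g=x_0+\dots+x_{g-1}$ and $c_g=s_g/(1-s_g)\in[0,\infty]$
for $1\leq g\leq G$. Let $J_g=J(c_g,c_{g+1})$, with $J_0=\infty$ if
$c_1=\infty$. The function $J_0=\E(c_1-W)_+$ is continuous into $[0,\infty]$.
For $g\geq1$, the integrand of $J_g$ is continuous in the nodes and at most
$W$, so $J_g$ is continuous and at most one. Moreover, $x_g=0$ implies $J_g=0$.
The sets $F_g=\{J_g=\max_kJ_k\}$ satisfy the lemma, so some nodes make all
$J_g$ equal to a number $\eps\leq1$. If $\eps=0$, then $W$ is supported on the
nodes, which is excluded. Hence $\eps>0$, and the nodes are positive, finite,
and distinct.

\emph{Attainment.} On $c_g\leq W\leq c_{g+1}$ with $1\leq g<G$, the rounding
router has
\[
K_g=\frac{c_{g+1}-W}{c_{g+1}-c_g},\qquad K_{g+1}=1-K_g.
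\]
It has $K_1=1$ below $c_1$ and $K_G=1$ above $c_G$. For every $g\in[G]$,
including the two extreme groups,
\[
K_g(X)(W-c_g)=j_{c_g,c_{g+1}}(W)-j_{c_{g-1},c_g}(W).
\]
The right side is nonzero with positive probability, so $p_g>0$. Taking
expectations gives $q_g-c_gp_g=\eps-\eps=0$. Thus $r_g=c_g$, and unbiased
rounding gives Equation~\eqref{eq:clip}. Therefore
$\tau_K=\frac12\{\E(c_1-W)_++\E(W-c_G)_+\}=\eps$.

\emph{Optimality.} Take any router, which may depend on all of $X$, and put
$R=r_A$. There are at most $G$ ratios and $G+1$ disjoint open intervals
$(c_g,c_{g+1})$. One of these intervals, say $(a,b)$, contains no ratio. Define
\[
f(t)=\begin{cases}
0,&t\leq a,\\
(b-t)/(b-a),&a<t<b,\\
1,&t\geq b.
\end{cases}
\]
The middle value is read as $1$ if $b=\infty$ and as $0$ if $a=-\infty$. We
claim that
\begin{equation}
\bigl(f(W)-\ind\{R\geq b\}\bigr)(W-R)\geq j_{a,b}(W).
\label{eq:certificate}
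\end{equation}
If $R\leq a$, the left side is at least $f(W)(W-a)$. If $R\geq b$, it is at
least $(1-f(W))(b-W)$. Each of these equals $j_{a,b}(W)$ on $(a,b)$ and is
nonnegative elsewhere, which proves the claim.

Because $\E[W\mid A]=R$, the indicator term in
Equation~\eqref{eq:certificate} has mean zero. Because
$\E[R\mid X]=\wt w(X)$ and $0\leq f\leq1$,
\[
\eps=J(a,b)\leq\E\bigl[f(W)(W-\wt w(X))\bigr]
=\E_Qf(W)-\E_{\wt Q}f(W)\leq\tau_K.
\]

\emph{Uniqueness.} Every solution of Equation~\eqref{eq:level} has now been
shown to have value $\eps_G>0$. The map $b\mapsto J(a,b)$ is strictly
increasing wherever it is positive. The value therefore determines
$c_1,\dots,c_G$ in turn.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:factor}}

\begin{proof}
For $a<t<b$, Equation~\eqref{eq:J} gives
$j_{a,b}(t)\leq\min(t-a,b-t)\leq2j_{a,b}(t)$. The first inequality is an
equality on an unbounded interval.

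For the first claim, assume $\eps_{2G-1}>0$ and take the $2G$ intervals given
by Theorem~\ref{thm:exact} for $2G-1$ groups. For any $G$-cell partition, at
least $G$ of them contain no ratio $r_g$. On each such interval,
$|W-r_A|\geq j_{a,b}(W)$. A partition has $\wt w(X)=r_A$, so
$2\tau_A\geq G\eps_{2G-1}$.

For the second claim, assume that $W$ is not supported on $G$ points. Let $C$
be the node nearest to $W$ among the $G$ optimal nodes, and partition by $C$.
Conditional expectation contracts $L_1$, so
\[
\tau_A\leq\tfrac12\E|W-C|+\tfrac12\E\bigl|\E[W-C\mid C]\bigr|
\leq\E|W-C|\leq\{2(G-1)+2\}\eps_G.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}

\begin{proof}
\emph{Upper bound for routers.} Assume $\eps_G>0$, take the optimal nodes, and
put $\nu_g=Q_X\{c_g<w<c_{g+1}\}$. For $g\geq1$ we have
$j_{c_g,c_{g+1}}(t)\leq t$, so $\eps_G\leq\nu_g$. Summing gives
$\eps_G\leq1/G$.

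Now let $0<a\leq w\leq b$ with $\log(b/a)=\Delta<\infty$. Both outer local
errors are positive, so the nodes lie in $(a,b)$. Put $x_0=\log(c_1/a)$,
$x_G=\log(b/c_G)$, and $x_g=\log(c_{g+1}/c_g)$ otherwise. These sum to
$\Delta$. For $t\in[a,b]$,
\begin{equation}
\frac{j_{c_g,c_{g+1}}(t)}{t}\leq
\begin{cases}
e^{x_0}-1,&g=0,\\
\tanh(x_g/4),&0<g<G,\\
1-e^{-x_G},&g=G,
\end{cases}
\label{eq:maxima}
\end{equation}
with equality at $t=a$, $t=\sqrt{c_gc_{g+1}}$, and $t=b$, respectively. Hence
$\eps_G$ is at most $\nu_g$ times the right side. Use $\sum_g\nu_g\leq1$ and
the identities $1/(e^x-1)=\frac12(\coth\frac x2-1)$ and
$1/(1-e^{-x})=\frac12(\coth\frac x2+1)$. This gives
\[
\frac1{\eps_G}\geq\frac12\coth\frac{x_0}2+\sum_{g=1}^{G-1}\coth\frac{x_g}4
+\frac12\coth\frac{x_G}2\geq G\coth\frac{\Delta}{4G}.
\]
The last step is Jensen's inequality for $\coth$ with total weight $G$.

\emph{Sharpness.} Put $\lambda=e^{\Delta/2G}$. On $\{0,\dots,G\}$, let the
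target masses be
\[
\nu_0=\frac1{G(1+\lambda)},\qquad \nu_1=\dots=\nu_{G-1}=\frac1G,\qquad
\nu_G=\frac{\lambda}{G(1+\lambda)}.
\]
Let the source masses be $\nu_k/(a\lambda^{2k})$, where $a$ makes them sum to
one. Then $w(k)=a\lambda^{2k}$. The nodes $c_g=a\lambda^{2g-1}$ give equality
in Equation~\eqref{eq:maxima}, and every local error equals
$(\lambda-1)/\{G(\lambda+1)\}=G^{-1}\tanh(\Delta/4G)$. By
Theorem~\ref{thm:exact}, this is $\eps_G$. Letting $\Delta\to\infty$ shows
that $1/G$ is also sharp.

\emph{Partitions.} For finite $\Delta$, split the range of $\log w$ into $G$
equal intervals. The bound just proved for one group gives
\[
\tau_A=\sum_gq_g\TV\bigl(Q_X(\cdot\mid A=g),P_X(\cdot\mid A=g)\bigr)
\leq\tanh\frac\Delta{4G}.
\]
For the lower bound, apply Proposition~\ref{prop:factor} to the extremal pair
for $2G-1$ groups. It gives
$\tau_G^\star\geq\frac14\tanh(\Delta/8G)\geq\frac18\tanh(\Delta/4G)$.

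For $\Delta=\infty$, let $w$ take the $N$ values $a\lambda^{2k}$,
$1\leq k\leq N$, each with target mass $1/N$. Here $\lambda>1$ is arbitrary and
$a$ normalizes the source. For a partition with $R=r_A$, we have
$1-\tau_A=\E\min(W,R)$. The events $W\leq R/\lambda$ and $R\leq W/\lambda$ each
contribute at most $1/\lambda$. Each interval $(r_g/\lambda,\lambda r_g)$
contains at most one value of $w$, so the remaining event contributes at most
$G/N$. Let $\lambda,N\to\infty$.

\emph{Bounded range.} Assume $\eps_G>0$. Let $s_g$ be the length of
$(c_g,c_{g+1})\cap[a,b]$, and let $\pi_g=P_X\{c_g<w<c_{g+1}\}$. Then
$\eps_G\leq\pi_gs_g/4$ on inner intervals and $\eps_G\leq\pi_gs_g$ on the two
outer ones. By Cauchy--Schwarz,
$2G\sqrt{\eps_G}\leq\sum_g\sqrt{\pi_gs_g}\leq\sqrt{b-a}$. For equality, put $W$
on $G+1$ equally spaced points from $a$ to $b$, with source mass $1/2G$ at each
end and $1/G$ elsewhere. Its mean is $(a+b)/2=1$, and the midpoints make every
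local error equal to $(b-a)/4G^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
\emph{Part (a).} Given $(X,A)$, draw $X'$ from the source law conditioned on
the group $A$, and put $Z'=\phi(X')$. The pair $(X,X')$ is exchangeable,
$\wt w(X)=\E[w(X')\mid X]$, and $\E[Z'\mid X]=\sum_gK_g(X)\mu_g$. Since
$\|Z\|\leq1$,
\[
\E\|Z'-Z\|^2=2\E\langle Z,Z-Z'\rangle\leq2D(K).
\]
Taylor expansion at $Z$ now gives
\[
\E\bigl|\E[\psi(Z')\mid X]-\psi(Z)\bigr|
\leq\sup\|\nabla\psi\|\,D(K)
+\tfrac12\operatorname{Lip}(\nabla\psi)\,\E\|Z'-Z\|^2
\leq\|\psi\|_*D(K).
\]
Replacing $\psi\circ\phi$ by $w$ in both places adds at most
$2\E|W-\psi(Z)|$. Divide by two.

\emph{A family of routers.} Fix points $a_1,\dots,a_G\in\Ball$ that cover
$\Ball$ at radius $\rho_G$. Fix $s\in\{0,\frac12\}$ and $\eta>0$. For trial
centroids $c\in\Ball^G$, a point $z\in\Ball$, and a probability vector $k$,
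define
\begin{equation}
F(k;z,c)=\Bigl\|z-\sum_gk_gc_g\Bigr\|
+\sum_gk_g\bigl\{s\|z-c_g\|^2-\langle2a_g-c_g,z-c_g\rangle\bigr\}.
\label{eq:F}
\end{equation}
Put $e_g=z-c_g$ and write the norm as a maximum over $u\in\Ball$. Then
\[
F(k;z,c)=\max_{u\in\Ball}\sum_gk_g
\bigl\{\langle u+z-2a_g,e_g\rangle-(1-s)\|e_g\|^2\bigr\}.
\]
For each $u$, some $a_g$ lies within $\rho_G$ of $(u+z)/2\in\Ball$. For this
$g$, the term in braces is at most
$2\rho_G\|e_g\|-(1-s)\|e_g\|^2\leq\rho_G^2/(1-s)$. The sum is affine in each of
$k$ and $u$, and both range over compact convex sets. The minimax theorem
therefore gives $\min_kF(k;z,c)\leq\rho_G^2/(1-s)$.

Let $K^c(z)$ be the unique minimizer of the strongly convex function
$F(k;z,c)+\eta\|k\|_2^2$. It is jointly continuous in $(z,c)$, by uniqueness
and compactness, and it defines a router through $z=\phi(x)$. Since
$\|k\|_2\leq1$,
\begin{equation}
F(K^c(z);z,c)\leq\rho_G^2/(1-s)+\eta.
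\label{eq:pointwise}
\end{equation}
Put $\beta_g(c)=\E[K_g^c(Z)(Z-c_g)]=p_g(\mu_g-c_g)$ and
$V(c)=\E\sum_gK_g^c(Z)\|Z-c_g\|^2$. The triangle inequality gives
\[
D(K^c)\leq\E\Bigl\|Z-\sum_gK^c_g(Z)c_g\Bigr\|+\sum_g\|\beta_g(c)\|.
\]
Integrate Equation~\eqref{eq:pointwise} and use $\|2a_g-c_g\|\leq3$. For every
$c$,
\begin{equation}
D(K^c)\leq\frac{\rho_G^2}{1-s}+\eta+4\sum_g\|\beta_g(c)\|-sV(c).
\label{eq:master}
\end{equation}

\emph{Part (b).} The map $c\mapsto(c_g+\beta_g(c))_{g\le G}$ is continuous. Its
$g$th coordinate is $\E[(1-K_g^c(Z))c_g+K_g^c(Z)Z]$, which lies in $\Ball$. By
Brouwer's theorem it has a fixed point in $\Ball^G$, where every $\beta_g$
vanishes. Apply Equation~\eqref{eq:master} with $s=0$, and let
$\eta\downarrow0$.

\emph{Part (c).} Take $s=\frac12$ and $\eta=1/N$. Let $\widehat\E$ denote the
design-sample mean. The same fixed-point argument gives $\hat c$ with
\begin{equation}
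\widehat\E[K_g^{\hat c}(Z)(Z-\hat c_g)]=0\qquad\text{for all }g.
\label{eq:empirical}
\end{equation}
Choose the lexicographically first solution and use the router $K^{\hat c}$.
The negative term in Equation~\eqref{eq:master} will absorb the sampling error,
as in offset bounds for least squares \citep{liang2015}.

For $\xi\in\Ball^G$, define
\[
\ell_{c,\xi}(z)=\sum_gK_g^c(z)\langle\xi_g,z-c_g\rangle,\qquad
\Psi(c,\xi)=\E\ell_{c,\xi}-\widehat\E\ell_{c,\xi}-V(c)/8.
\]
Then $|\ell_{c,\xi}|\leq2$, and Jensen's inequality gives
$\E\ell_{c,\xi}^2\leq V(c)$. Since $e^{-x}\leq1-x+x^2$ for $|x|\leq1$,
\[
\E e^{-\ell_{c,\xi}/8}\leq\exp\{-\E\ell_{c,\xi}/8+V(c)/64\}.
\]
Hence $\E e^{N\Psi(c,\xi)/8}\leq1$, and
$\Prob\{\Psi(c,\xi)>8t/N\}\leq e^{-t}$ for each fixed $(c,\xi)$.

To make this uniform, move every $c_g$ and $\xi_g$ within $\Ball$ by at most
$\varsigma=1/(8GN^3)$. The norm, quadratic, and inner-product terms in
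Equation~\eqref{eq:F} change by at most $\varsigma$, $2\varsigma$, and
$5\varsigma$. Let $k,k'$ be the old and new minimizers at $z$. Adding their two
strong-convexity inequalities gives $2\eta\|k-k'\|_2^2\leq16\varsigma$, so
$\|k-k'\|_1\leq1/N$. Thus $\ell$ changes by at most $2/N+3\varsigma$, $V$ by at
most $4/N+4\varsigma$, and $\Psi$ by at most $6/N$.

A $\varsigma$-net of $\Ball$ needs at most $(3/\varsigma)^d$ points. Take
$t=2Gd\log(24GN^3)+\log(1/\delta)$ and a union bound over the product net. With
probability at least $1-\delta$, we get $\sup\Psi\leq(8t+6)/N$.

Finally, take $c=\hat c$ and let $\xi_g$ be a unit vector with
$\langle\xi_g,\beta_g(\hat c)\rangle=\|\beta_g(\hat c)\|$. By
Equation~\eqref{eq:empirical},
$4\Psi(\hat c,\xi)=4\sum_g\|\beta_g(\hat c)\|-V(\hat c)/2$.
Equation~\eqref{eq:master} gives $D(K^{\hat c})\leq2\rho_G^2+(32t+25)/N$. The
stated bound follows from $25\leq8\log24$.
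\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Write $b_P(z)=z-\sum_gK_g(z)\mu_g$, with centroids computed under $P$. The
affine shift in direction $\theta$ has penalty
$\frac14\E_P|\langle\theta,b_P(Z)\rangle|$.

(a) Averaging over the $d$ coordinate directions gives
$T(K,P_0)\geq D(K)/4d$. For a partition, $D(K)=\E\|Z-\mu_A\|$. For any router,
$D(K)\geq\E\langle Z,Z-\mu_A\rangle=\E\|Z-\mu_A\|^2$. The $G$ balls of radius
$t$ around the centroids have $P_0$-mass at most $Gt^d$. So, for $k=1,2$,
\[
\E\|Z-\mu_A\|^k\geq\int_0^{G^{-1/d}}kt^{k-1}(1-Gt^d)\,dt
=\frac{d}{d+k}G^{-k/d}.
\]
Both claims follow.

(b) Call the supremum $T^\star$. Discard groups of zero $P_0$-mass. Below,
$p_g$ and unmarked expectations refer to $P_0$. Let
$\chi_g(\omega)=\E[e^{i\langle\omega,Z\rangle}\mid A=g]$. Plancherel's theorem
and $K_g^2\leq K_g$ give
\[
\int_{\mathbb R^d}\sum_gp_g|\chi_g(\omega)|^2\,d\omega
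\leq\frac{G(2\pi)^d}{v_d}.
\]
The right side is half the volume of the ball of radius
$\Omega=2\pi(2G/v_d^2)^{1/d}$. Hence there are a unit vector $\theta$ and
$s_0\in(0,\Omega]$ with
\begin{equation}
\sum_gp_g|\chi_g(s_0\theta)|^2\leq\tfrac12.
\label{eq:decay}
\end{equation}

Put $U=\langle\theta,Z\rangle$. For $s\in[0,s_0]$ and $\varphi\in[0,2\pi]$, let
$P_{s,\varphi}$ have $P_0$-density proportional to $2+\cos(sU+\varphi)$. This
density lies in $[1/3,3]$. Define
\[
I(s,\varphi)=\E\bigl[\sin(sU+\varphi)\,
\langle\theta,b_{P_0}(Z)-b_{P_{s,\varphi}}(Z)\rangle\bigr].
\]
Then $|I(s,\varphi)|\leq4T^\star+3\cdot4T^\star=16T^\star$.

Write $e^{i\varphi}\chi_g(s\theta)=\gamma_g+i\sigma_g$ and
$m_g=\E[U\mid A=g]$. Under $P_{s,\varphi}$, the mean of $U$ in group $g$ is
$(2m_g+\partial_s\sigma_g)/(2+\gamma_g)$. Therefore
\[
I(s,\varphi)=\sum_gp_g\,
\frac{\sigma_g(\partial_s\sigma_g-m_g\gamma_g)}{2+\gamma_g}.
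\]
Define $H$ on $[0,1]$ by $H(0)=0$ and
\[
H'(y)=\frac1{4\pi}\int_0^{2\pi}\frac{\sin^2x}{2+\sqrt y\cos x}\,dx
\geq\frac1{12}.
\]
We claim that the average over $\varphi$ of the $g$th fraction is
$\frac{d}{ds}H(|\chi_g(s\theta)|^2)$. Where $\chi_g(s\theta)=0$, both sides
vanish. Elsewhere write locally $\chi_g(s\theta)=R(s)e^{i\vartheta(s)}$, and
put $x=\vartheta+\varphi$. The fraction becomes
\[
\frac{RR'\sin^2x+R^2(\vartheta'-m_g)\sin x\cos x}{2+R\cos x}.
\]
The second term is odd in $x$ and averages to zero. The first averages to
$2RR'H'(R^2)$, which proves the claim.

Integrate over $s\in[0,s_0]$, and use $\chi_g(0)=1$ and
Equation~\eqref{eq:decay}:
\[
16T^\star\Omega\geq\sum_gp_g\bigl\{H(1)-H(|\chi_g(s_0\theta)|^2)\bigr\}
\geq\frac1{24}.
\]
Thus $T^\star\geq1/(384\Omega)$, as stated.
\end{proof}

\section{Complete Algorithm}
\label{app:algorithm}

When the direction of the shift is known, the nodes are found by bisection on
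$t\in(0,1/G]$. For a trial value $t$, start from $c_0(t)=-\infty$ and solve
$J(c_{g-1}(t),c_g(t))=t$ for finite $c_1(t),\dots,c_G(t)$ in turn. Accept $t$
if all these solutions exist and $J(c_G(t),\infty)\geq t$. Acceptance is
equivalent to $t\leq\eps_G$. Indeed, if $t\leq\eps_G$, continuity and
monotonicity give solutions $c_g(t)\leq c_g$ by induction, so $t$ is accepted.
Conversely, an accepted $t$ yields $G+1$ disjoint intervals with local error at
least $t$, and Equation~\eqref{eq:certificate} gives $\eps_G\geq t$.

When the shift is unknown, solve Equation~\eqref{eq:empirical} on the design
sample and store $\hat c$. Each membership vector is then the solution of one
convex program in $G$ variables.

In both cases, the router is frozen before any other sample is used. Each
ratio-sample input receives one random group, and the resulting counts give
$[L_g,U_g]$. Calibration and test inputs keep their fractional memberships.
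For a candidate label, let $h_g$ be the left side of Equation~\eqref{eq:wcp}
with $v=K_g$. The label is included if
$\sum_{h_g>0}U_gh_g+\sum_{h_g\leq0}L_gh_g>0$, or if the weight function
$\sum_gL_gK_g$ vanishes at all $n+1$ inputs.

\end{document}
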